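\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\Pv}{\mathbf{P}}
\newcommand{\Mv}{\mathbf{M}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\Dv}{\mathbf{D}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
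\newcommand{\rms}{\mathrm{rms}}
\newcommand{\Rs}{\mathsf{R}}

\title{Sharp Uniform Recovery and Optimal Binary Masks\\ in Snapshot Compressive Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A snapshot compressive imaging (SCI) camera multiplies $B$ frames by binary masks and records their sum. For i.i.d.\ ${\rm Bern}(p)$ masks, Zhao and Jalali bounded the error of compression-based recovery of one signal, fixed before the masks are drawn, and showed that their bound is smallest at some $p<1/2$. We prove a guarantee that holds for all signals at once, together with a matching converse. For a code of distortion $\delta$, the minimax root-mean-square error is $\sqrt{\kappa\delta}$, with the exact constant $\kappa=(B-1)/(1-p-(1-p)^B)$, plus a rate term that we determine up to universal factors. The asymptotically optimal density for this worst-case error is therefore $p^*=1-B^{-1/(B-1)}$. The same decoder also improves the known bound for a fixed signal. We then obtain the exact constant for Markov masks, shifted masks and any dependence across frames. Independent masks are suboptimal at every density. Opening each pixel in exactly one random frame gives the constant $B$, and no binary mask does better, even one tailored to the code.
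\end{abstract}

\section{Introduction}

Snapshot compressive imaging (SCI) acquires a video or a hyperspectral cube in a single exposure. Each of $B$ frames with $n$ pixels passes through its own binary mask, and the sensor adds the results \cite{yuan}. Recovery relies on the structure of the signal, which can be described by a lossy compression code with $r$ bits per frame and distortion $\delta$ \cite{jm,jy}.

Zhao and Jalali \cite{zj} used this description to study the choice of masks. Their main theorem, recalled in \eqref{eq:zj} below, bounds the error under i.i.d.\ ${\rm Bern}(p)$ masks. It has two limitations. First, the signal is fixed before the masks are drawn, whereas a camera uses the same masks for every scene. Second, it has no converse. The density that minimizes an upper bound need not minimize the error, and a weaker bound for dependent masks does not show that they perform worse.

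\noindent{\bf Question}: What is the smallest error that one set of masks can guarantee for a whole signal class, and which masks attain it?

We answer this question for noise-free measurements. Our contributions are the following.
\begin{enumerate}
\item {\bf A sharp uniform bound.} For i.i.d.\ masks we determine the minimax error, with the exact coefficient of $\delta$ and the correct order of the remainder in all parameters (Theorem~\ref{thm:main}).
\item {\bf No cost for a fixed signal.} The decoder projects an arbitrary preliminary estimate onto a convex set. For a fixed signal, this step increases the error only with exponentially small probability. A suitable preliminary estimate improves the bound of \cite{zj} in its own setting (Corollary~\ref{cor:fixed}).
\item {\bf The optimal density.} The limiting minimax error is smallest at $p^*=1-B^{-1/(B-1)}$ (Corollary~\ref{cor:p}).
\item {\bf Dependent and optimal masks.} We find the exact coefficient for a family of mask laws containing both Markov models of \cite{zj} (Theorem~\ref{thm:dep}). We also find its minimum over all binary masks of a given density (Theorem~\ref{thm:all}).
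\end{enumerate}

\subsection{Related work}

Compression-based recovery was introduced in \cite{jm} and applied to SCI with Gaussian masks in \cite{jy}. The analysis of binary masks in \cite{zj} has counterparts for untrained networks \cite{unn} and for saturated sensors \cite{sat}. These recovery bounds concern a fixed signal, and the conclusions about $p$ come from minimizing them. Learned masks with density near $0.4$ are reported in \cite{iliadis}, and sensors that expose each pixel during one short interval are studied in \cite{hitomi}.

Uniform guarantees belong to the theory of instance optimality. Cohen, Dahmen and DeVore \cite{cdd} showed by a trace argument that uniform $\ell_2$ recovery of nearly sparse vectors amplifies the squared model error by the order of the undersampling ratio. Bourrier et al.\ \cite{bourrier} extended this to general models. They also characterized the best constant, up to a factor of two in norm, through a null space property; see also \cite{kg}. For a model that is one linear subspace, the exact constant is given by a principal angle \cite{binev}. Our Lemma~\ref{lem:two} uses the same geometry, and Theorem~\ref{thm:all} refines the trace argument for binary masks.

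To avoid the factor of two we adapt the proof of Kirszbraun's extension theorem \cite{kirszbraun,minty}. Decoders built from that theorem appear in \cite{wv,cdpw}. Our concentration bound follows the spectral approach to Markov chains, as in \cite{lp}. Our main converse uses the change-of-measure covering argument of rate-distortion theory \cite[Ch.~9]{gallager}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-one vector in $\R^B$, and $|\dv|$ for the number of ones in $\dv\in\{0,1\}^B$. A vector $\uv\in\R^{nB}$ has frames $\uv_1,\ldots,\uv_B\in\R^n$ and mean frame $\bar\uv$. Its $B$ values at pixel $j$ form $\uv_{(j)}\in\R^B$, and $\|\uv\|_\rms=\|\uv\|/\sqrt{nB}$. Throughout, $B\ge2$, $q=1-p$ and $1/0=\infty$. The symbols $c,C,c_1,C_0,C_1$ denote positive universal constants.

\subsection{Outline}

Section~\ref{sec:problem} defines the model and the error criterion, and Section~\ref{sec:decoder} describes the decoder. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} concludes. Appendix~\ref{app} proves a concentration inequality.

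\section{Problem statement}\label{sec:problem}

Let $\Qc$ be a compact subset of $\Xc=[-\rho/2,\rho/2]^{nB}$. A signal $\xv\in\Qc$ is observed through
\[
\yv=\Hv\xv=\sum_{i=1}^B\Dv_i\xv_i,\qquad \Dv_i={\rm diag}(D_{i1},\ldots,D_{in}),\quad D_{ij}\in\{0,1\}.
\]
The \emph{pattern} of pixel $j$ is $\dv_j=(D_{1j},\ldots,D_{Bj})^\top$, so that $y_j=\dv_j^\top\xv_{(j)}$. Let $\Hv^\dagger$ be the pseudoinverse of $\Hv$, and put $\Pv=\Hv^\dagger\Hv$ and $\Pv^\perp=\mathbf I-\Pv$. The orthogonal projection $\Pv$ acts on pixel $j$ as $\Pv_{\dv_j}$, where
\[
\Pv_\dv=\dv\dv^\top/|\dv|\quad(\dv\ne\mathbf0),\qquad \Pv_{\mathbf0}=\mathbf0 .
\]
In particular, $\|\Pv^\perp\uv\|_\infty\le2\|\uv\|_\infty$. The best error that the masks $\Hv$ can guarantee on $\Qc$ is
\[
\Rs(\Qc,\Hv)=\inf_{\Psi:\R^n\to\R^{nB}}\ \sup_{\xv\in\Qc}\|\xv-\Psi(\Hv\xv)\|_\rms .
\]
The decoder $\Psi$ may depend on $\Qc$ and $\Hv$. Taking $\Psi=\mathbf0$ shows that $\Rs\le\rho/2$.

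\section{Compression-based SCI recovery}\label{sec:decoder}

A code of rate $r>0$ and distortion at most $\delta$ for $\Qc$ provides a codebook $\Cc$ with $|\Cc|\le2^{Br}$ and $\min_{\cv\in\Cc}\|\xv-\cv\|_\rms^2\le\delta$ for all $\xv\in\Qc$. Clipping the codewords does not increase the distortion, so we take $\Cc\subset\Xc$. The largest class served by $\Cc$ is
\[
\Qc(\Cc,\delta)=\{\xv\in\Xc:\ \min_{\cv\in\Cc}\|\xv-\cv\|_\rms^2\le\delta\}.
\]
Fix a confidence parameter $\eta>0$ and put
\[
\tau=\frac{(B+\eta)r}{n},\qquad \|\uv\|_*^2=\|\uv\|_\rms^2+\frac pq\cdot\frac{\|\bar\uv\|^2}{n}.
\]
Compressible signal pursuit (CSP) returns a codeword $\hat\xv_{\rm CSP}$ minimizing $\|\yv-\Hv\cv\|$. For i.i.d.\ ${\rm Bern}(p)$ masks and each fixed $\xv\in\Qc$, Theorem~4.1 of \cite{zj} states that, with probability at least $1-2e^{-\eta r}$,
\begin{equation}\label{eq:zj}
\|\xv-\hat\xv_{\rm CSP}\|_*^2\le\Big(1+\frac{Bp}{q}\Big)\delta+\frac{\rho^2B}{pq}\sqrt{2\tau}.
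\end{equation}

Theorem~\ref{thm:dep}(iii) will show that a decoder restricted to codewords cannot attain the optimal uniform error. We use a different one. For $0<\ell\le1/2$ and $\beta\ge0$, define the compact convex set
\begin{equation}\label{eq:S}
\Sc(\yv)=\Big\{\zv\in\R^{nB}:\ \Hv\zv=\yv,\quad \sqrt\ell\,\|\zv-\cv\|\le\|\Hv^\dagger(\yv-\Hv\cv)\|+\beta\ \text{ for all }\cv\in\Cc\Big\}.
\end{equation}
Thus $\zv$ must be close to every codeword that nearly explains the data. The decoder computes any preliminary estimate and projects it onto $\Sc(\yv)$, in any norm induced by an inner product. If $\Sc(\yv)$ is empty, it keeps the preliminary estimate.

\begin{definition}
The pair $(\ell,\beta)$ \emph{certifies the error} $\varepsilon$ if, for every fixed $\xv^\circ\in\Xc$, both of the following hold with probability at least $1-e^{-\eta r}$ over the masks.
\begin{enumerate}
\item[(a)] Simultaneously for all $\xv\in\Qc$, the set $\Sc(\Hv\xv)$ is nonempty and each of its points $\zv$ satisfies $\|\zv-\xv\|_\rms\le\varepsilon$.
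\item[(b)] $\xv^\circ\in\Sc(\Hv\xv^\circ)$.
\end{enumerate}
\end{definition}

Property (a) gives $\Rs(\Qc,\Hv)\le\varepsilon$. Projection onto a convex set does not increase the distance to any point of the set. Hence, under (b), the decoder is at least as accurate at $\xv^\circ$ as its preliminary estimate, whether that comes from CSP or from a trained network.

\section{Theoretical results on uniform recovery and mask design}\label{sec:results}

\subsection{i.i.d.\ Bernoulli masks}

For $0<p<1$ define
\begin{equation}\label{eq:par}
\kappa=\kappa(p)=\frac{B-1}{q-q^B},\qquad \nu=Bpq,\qquad L=\min\Big\{\nu,\ 1+\frac{\rho^2\tau}{\kappa\delta}\Big\},\qquad \Lambda=\ln(1+L).
\end{equation}

\begin{theorem}\label{thm:main}
Let the $D_{ij}$ be i.i.d.\ ${\rm Bern}(p)$, and let $\delta\ge0$.
\begin{enumerate}
\item[(i)] There is a pair $(\ell,\beta)$, depending only on $(n,B,p,r,\delta,\rho,\eta)$, that certifies the error
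\[
\sqrt{\kappa\delta}+C\rho\sqrt{\tau/\Lambda}
\]
for every class with a code of rate $r$ and distortion at most $\delta$.
\item[(ii)] If $\eta\le B$, there is a class $\Qc$ with such a code for which, with probability at least $1-C/\min\{n,r\}$,
\[
\Rs(\Qc,\Hv)\ge\min\Big\{\frac{\rho}{20},\ \sqrt{\kappa\delta}+c\rho\sqrt{\tau/\Lambda}\Big\}.
\]
\end{enumerate}
\end{theorem}

The first terms of the two bounds coincide, and the second terms differ by a universal factor. At $p=1/2$ we have $\kappa\le2B$, so the uniform coefficient of $\delta$ is within a factor of two of the fixed-signal coefficient in \eqref{eq:zj}. For $p=1/2$ and $\eta\le B$, our rate term is small once $Br\ll n$, while that of \eqref{eq:zj} requires $B^3r\ll n$.

The next corollary combines the uniform guarantee with a bound that has the same hypotheses, loss and probability as \eqref{eq:zj}. Let $\Sigma=pq\mathbf I+p^2\one\one^\top$, and define $\wv$ by $\wv_{(j)}=y_j\Sigma^{-1}\dv_j$. Take a codeword nearest to $\wv$ and project it onto $\Sc(\yv)$, using $\|\cdot\|_*$ in both steps. Call the result $\hat\xv(\yv)$.

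\begin{corollary}\label{cor:fixed}
For each fixed $\xv^\circ\in\Qc$, with probability at least $1-2e^{-\eta r}$,
\[
\sup_{\xv\in\Qc}\|\xv-\hat\xv(\Hv\xv)\|_\rms\le\sqrt{\kappa\delta}+C\rho\sqrt{\frac\tau\Lambda}
\qquad\text{and}\qquad
\|\xv^\circ-\hat\xv(\Hv\xv^\circ)\|_*\le\sqrt{\frac\delta q}+\frac53\rho\sqrt{\frac{B\tau}{pq}} .
\]
Whenever the right side of \eqref{eq:zj} is below the trivial value $\rho^2/q$, the square of the last bound is at most
\[
\frac{1}{q+Bp}\Big(1+\frac{Bp}q\Big)\delta+\frac4B\cdot\frac{\rho^2B}{pq}\sqrt{2\tau}.
\]
\end{corollary}

Because Theorem~\ref{thm:main} has a converse, we can optimize the error itself. Let $\mathsf M(p)$ be the supremum of $\E\Rs(\Qc,\Hv)^2$ over all classes with a code of rate $r$ and distortion at most $\delta$.

\begin{corollary}\label{cor:p}
Fix $B,p,\rho,\delta$, and let $n,r\to\infty$ with $r/n\to0$. If $\kappa(p)\delta\le\rho^2/400$, then $\mathsf M(p)\to\kappa(p)\delta$. Otherwise $\liminf\mathsf M(p)\ge\rho^2/400$. The function $\kappa$ has the unique minimizer
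\[
p^*=1-B^{-1/(B-1)},\qquad \kappa(p^*)=B^{B/(B-1)}.
\]
Hence $p^*$ is the unique asymptotically optimal density whenever $0<\kappa(p^*)\delta<\rho^2/400$.
\end{corollary}

The density $p^*$ equals $1/2$ for $B=2$, decreases strictly in $B$, and is asymptotic to $(\ln B)/B$. A decrease in $B$ is also observed in the experiments of \cite{zj}. Their optimal values are larger, but they concern particular videos and algorithms rather than the worst case.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$B$ & 2 & 4 & 8 & 16\\
\midrule
$p^*$ & 0.500 & 0.370 & 0.257 & 0.169\\
$\kappa(p^*)$ & 4.00 & 6.35 & 10.77 & 19.25\\
$\kappa(1/2)$ & 4.00 & 6.86 & 14.11 & 30.00\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Dependent masks: in-frame and out-of-frame}\label{sec:dep}

Suppose that all patterns $\dv_j$ have the same law $\mu$ on $\{0,1\}^B$, which may couple the frames arbitrarily. Suppose also that the pixels can be split into $m$ groups such that, within each group, the patterns form a stationary Markov chain. We require its transition operator $T$ to satisfy
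\[
\Var_\mu(T\psi)\le\alpha^2\Var_\mu(\psi)\quad\text{for all functions }\psi,
\]
where $0\le\alpha<1$. No independence between groups is assumed. Put $\chi=m/(1-\alpha^2)$, so that $\chi=1$ for independent pixels. With $\dv\sim\mu$, define
\begin{equation}\label{eq:mu}
\Mv=\E\Pv_\dv,\qquad \lambda=\lambda_{\min}(\Mv),\qquad \kappa_\mu=\frac1\lambda,\qquad
\gamma=\sup_{\mathbf0\ne\uv\in[-1,1]^B}\frac{\|\uv\|^2}{B}\,\frac{\E\|\Pv_\dv\uv\|^4}{(\E\|\Pv_\dv\uv\|^2)^2}.
\end{equation}
Assume $\lambda>0$. Since ${\rm tr}\,\Mv\le1$, we have $\lambda\le1/B$. Taking $\uv=\one$ gives $\gamma\ge1$, and $\|\Pv_\dv\uv\|^2\le B$ gives $\gamma\le\kappa_\mu$.

\begin{theorem}\label{thm:dep}
Under these assumptions the following hold.
\begin{enumerate}
\item[(i)] The pair $\ell=\lambda$, $\beta=\rho\sqrt{8\lambda\gamma\chi nB\tau}$ certifies the error $\sqrt{\kappa_\mu\delta}+6\rho\sqrt{\gamma\chi\tau}$.
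\item[(ii)] Let $0<\kappa_\mu\delta\le\rho^2/(16B)$ and $0<\epsilon\le1/4$. There is a codebook $\Cc$ of size two such that $\Rs(\Qc(\Cc,\delta),\Hv)^2\ge\delta/(\lambda+\epsilon)$ with probability at least $1-\chi/(n\epsilon^2)$.
\item[(iii)] With the hypotheses and probability of (ii), there is another codebook of size two for which every decoder with values in $\Cc$ has worst-case mean squared error at least $4\delta/(\lambda+\epsilon)-3\delta$ on $\Qc(\Cc,\delta)$.
\end{enumerate}
\end{theorem}

Thus $\kappa_\mu$ is the exact coefficient of $\delta$, and the uniform coefficient of CSP is at least $4\kappa_\mu-3$.

To evaluate $\kappa_\mu$, let $p=\E|\dv|/B$ be the density and let $\pi=\mu(\{\mathbf0\})$ be the probability that a pixel is never exposed. Then ${\rm tr}\,\Mv=1-\pi$ and $\one^\top\Mv\one=Bp$. Averaging the quadratic form of $\Mv$ over an orthonormal basis of $\one^\perp$ gives
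\begin{equation}\label{eq:kappa}
\kappa_\mu\ge\frac{B-1}{1-p-\pi},\qquad\text{with equality if $\mu$ is exchangeable.}
\end{equation}
Indeed, for exchangeable $\mu$ the matrix $\Mv$ has eigenvalue $p$ on $\one$ and eigenvalue $(1-p-\pi)/(B-1)$ on $\one^\perp$. The latter is at most $p$, because $1-\pi\le Bp$. For i.i.d.\ entries $\pi=q^B$, and we recover \eqref{eq:par}.

The Markov models of \cite{zj} use a stationary binary chain with transition probabilities $q_0$ (from $0$ to $1$) and $q_1$ (from $1$ to $0$). Its density is $p=q_0/(q_0+q_1)\in(0,1)$, and its correlation is $a=1-q_0-q_1\in(-1,1)$.

{\bf In-frame dependence.} Each frame carries an independent copy of the chain. The patterns then form a product chain whose operator is self-adjoint, with eigenvalues $a^k$, $1\le k\le B$, on mean-zero functions. So $\kappa_\mu=\kappa(p)$ and $\chi=1/(1-a^2)$, and this dependence leaves the leading term unchanged. The corresponding factor in \cite[Theorem~4.5]{zj} is $(1-\theta_1)^{-2}$, where $\theta_1$ is the total variation distance between ${\rm Bern}(q_0)^{\otimes B}$ and ${\rm Bern}(1-q_1)^{\otimes B}$. That factor grows exponentially in $B$ when $a\ne0$.

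{\bf Out-of-frame dependence.} Each pixel carries an independent copy of the chain. Here $\chi=1$ and $\pi=q(q+pa)^{B-1}$. If $a>0$, then \eqref{eq:kappa} gives $\kappa_\mu>\kappa(p)$, so no decoder can avoid a loss.

{\bf Shifted masks.} Let $D_{ij}=W_{i+j}$ with $W_k$ i.i.d.\ ${\rm Bern}(p)$. Grouping the pixels modulo $B$ gives $\chi=B$, and again $\kappa_\mu=\kappa(p)$.

\subsection{Optimal binary masks}

Define
\[
\kappa_{\min}(p)=\max\Big\{\frac1p,\ \frac{B-1}{1-p}\Big\}\ge B .
\]

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(i)] Let $K\ge2$ and $0<K\delta\le\rho^2/64$. There is one codebook $\Cc$ of size $2(B-1)$ such that
\[
\Rs(\Qc(\Cc,\delta),\Hv)^2\ge K\delta
\]
for every choice of binary masks whose fraction of ones $\hat p$ satisfies $\kappa_{\min}(\hat p)\ge K$. For $K=B$ this covers all binary masks.
\item[(ii)] Let $0<p<1$. Draw the patterns independently from the exchangeable law with $|\dv|\in\{\lfloor Bp\rfloor,\lceil Bp\rceil\}$ and $\E|\dv|=Bp$. Then $\kappa_\mu=\kappa_{\min}(p)<\kappa(p)$. For $p=1/B$ the certified error is $\sqrt{B\delta}+6\rho\sqrt\tau$.
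\end{enumerate}
\end{theorem}

Part (i) is deterministic, so it also applies to masks optimized for the code. Part (ii) shows that the preference for independence expressed in \cite{zj} does not extend to uniform recovery. At every density, an optimal design couples the frames.

\section{Proofs}\label{sec:proofs}

We first prove three lemmas and Theorem~\ref{thm:dep}, which is used in the proof of Theorem~\ref{thm:main}.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:dec}
Let $0<\ell\le1/2$ and $\beta\ge0$. Suppose that each fixed $\uv\in[-\rho,\rho]^{nB}$ satisfies
\begin{equation}\label{eq:det}
\sqrt\ell\,\|\uv\|\le\|\Pv\uv\|+\beta
\end{equation}
with probability at least $1-e^{-2n\tau}$. Then $(\ell,\beta)$ certifies the error $\sqrt{\delta/\ell}+2\beta/\sqrt{\ell nB}$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:det} to the differences of distinct codewords and to the vectors $\xv^\circ-\cv$. Up to sign there are at most $|\Cc|^2$ such vectors. All the inequalities therefore hold outside an event of probability $4^{Br}e^{-2n\tau}\le e^{-\eta r}$. Those for $\xv^\circ-\cv$ are exactly property (b). We deduce (a) from the others.

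Let $\xv$ be arbitrary, and put
\[
a_\cv=\|\Pv(\xv-\cv)\|,\qquad \phi(a)=(1-\ell)a^2+2\beta a+\beta^2 .
\]
Inequality \eqref{eq:det} is equivalent to $\ell\|\Pv^\perp\uv\|^2\le\phi(\|\Pv\uv\|)$. Likewise, $\Sc(\Hv\xv)$ consists of the points $\Pv\xv+\vv$ with $\vv\in\ker\Hv$ and
\[
\Phi(\vv):=\max_{\cv\in\Cc}\big[\ell\|\vv-\Pv^\perp\cv\|^2-\phi(a_\cv)\big]\le0 .
\]
Let $\vv^*$ minimize $\Phi$ on $\ker\Hv$. Then zero is a convex combination of the gradients of the terms attaining the maximum. Hence $\vv^*=\E\Pv^\perp\cv$ for a random codeword $\cv$ supported on those terms. With $\cv'$ an independent copy,
\[
\Phi(\vv^*)=\frac\ell2\E\|\Pv^\perp(\cv-\cv')\|^2-\E\phi(a_\cv)\le\frac12\E\phi(\|\Pv(\cv-\cv')\|)-\E\phi(a_\cv).
\]
The mean minimizes the mean squared distance, so $\frac12\E\|\Pv(\cv-\cv')\|^2\le\E a_\cv^2$. The triangle inequality gives $\frac12\E\|\Pv(\cv-\cv')\|\le\E a_\cv$. Therefore $\Phi(\vv^*)\le0$, and $\Sc(\Hv\xv)$ is nonempty.

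Now take $\zv\in\Sc(\Hv\xv)$ and $\cv\in\Cc$. Since $\zv-\xv=\Pv^\perp(\zv-\cv)-\Pv^\perp(\xv-\cv)$, the Cauchy--Schwarz inequality gives
\begin{align*}
\ell\|\zv-\xv\|^2&\le\frac{\ell}{1-\ell}\|\Pv^\perp(\zv-\cv)\|^2+\|\Pv^\perp(\xv-\cv)\|^2
\le\frac{\phi(a_\cv)}{1-\ell}+\|\xv-\cv\|^2-a_\cv^2\\
&\le\|\xv-\cv\|^2+4\beta a_\cv+2\beta^2\le(\|\xv-\cv\|+2\beta)^2 .
\end{align*}
For $\xv\in\Qc$, choose $\cv$ with $\|\xv-\cv\|^2\le nB\delta$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $0\le\ell<1$, $E>0$ and $\ell E\le\delta$. Suppose that $\pm\uv\in\Cc$ and
\[
\|\uv\|_\rms^2=(1-\ell)E,\qquad \|\Pv\uv\|^2\le\ell\|\uv\|^2,\qquad \|\Pv^\perp\uv\|_\infty\le(1-\ell)\rho/2 .
\]
Then $\Rs(\Qc(\Cc,\delta),\Hv)^2\ge E$.
\end{lemma}

\begin{proof}
We have $\|\Pv^\perp\uv\|_\rms\ge(1-\ell)\sqrt E$. Hence $\xv=\sqrt E\,\Pv^\perp\uv/\|\Pv^\perp\uv\|_\rms$ lies in $\Xc$, and
\[
\|\xv-\uv\|_\rms^2=E+(1-\ell)E-2\sqrt E\,\|\Pv^\perp\uv\|_\rms\le\ell E\le\delta .
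\]
So $\xv$ and $-\xv$ belong to the class, and both have measurement zero. Any estimate is at distance at least $\|\xv\|_\rms=\sqrt E$ from one of them.
\end{proof}

\begin{lemma}\label{lem:kurt}
Let $\dv$ have i.i.d.\ ${\rm Bern}(p)$ entries. For $\mathbf0\ne\uv\in[-1,1]^B$, put $\theta=\|\uv\|^2/B$ and $Z=\|\Pv_\dv\uv\|$. Then
\[
\frac{\E Z^4}{(\E Z^2)^2}\le C_0\Big(1+\frac1{\nu\theta}\Big),\qquad C_0=2024 .
\]
In particular $\gamma\le C_0(1+1/\nu)$. Moreover, $q/3\le B\lambda\le2q$ if $Bp>1$.
\end{lemma}

\begin{proof}
Let $k=|\dv|$, and interpret ratios with denominator $k$ or $\sqrt k$ as zero when $k=0$. Put $\omega=(1-k/B)1_{\{k\ge1\}}$. Since $q^{B-1}\le e^{-Bp/2}$,
\[
\bar\omega:=\E\omega=(B-1)\lambda=q(1-q^{B-1})\ge\tfrac13q\min\{1,Bp\}.
\]
Together with $\bar\omega\le q$, this proves the last assertion.

Write $\uv=a\one+\vv$ with $\vv\perp\one$, so that $\|\vv\|^2\le B\theta$ and $\|\vv\|_\infty\le2$. Then $Z=|a\sqrt k+W|$ with $W=\dv^\top\vv/\sqrt k$, and
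\[
\E Z^4\le8(a^4\E k^2+\E W^4),\qquad \E Z^2=\uv^\top\Mv\uv\ge\max\{Bpa^2,\bar\omega\theta\}.
\]
It follows that $a^4\E k^2/(\E Z^2)^2\le1+1/(Bp)\le1+1/\nu$.

Given $k\ge1$, the variable $\dv^\top\vv$ is, up to sign, a sum of $k'=\min\{k,B-k\}$ entries of $\vv$ sampled without replacement. Note that $k'\le2\omega k$. Sampling with replacement can only increase the expectation of a convex function of the sum \cite[Theorem~4]{hoeffding}. One sample has mean zero, second moment at most $\theta$ and fourth moment at most $4\theta$. Thus $\E[(\dv^\top\vv)^4\mid k]\le4k'\theta+3k'^2\theta^2$, and
\[
\frac{\E W^4}{(\E Z^2)^2}\le\frac{8\E[\omega/k]}{\theta\bar\omega^2}+\frac{12\E\omega^2}{\bar\omega^2}.
\]
If $Bp\le1$, both expectations on the right are at most $\bar\omega$, and $\bar\omega\ge\nu/3$. If $Bp>1$, then $\bar\omega\ge q/3$ and
\[
\E\omega^2\le q^2+\frac{pq}B,\qquad \E\frac\omega k\le\frac2B\E\frac{B-k}{k+1}\le\frac{2q}{Bp},
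\]
where we used $\binom Bk\frac{B-k}{k+1}=\binom B{k+1}$. In both cases $\E W^4/(\E Z^2)^2\le144/(\nu\theta)+108(1+1/\nu)$. Adding the two contributions and using $\theta\le1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dep}}

(i) Fix $\uv\in[-\rho,\rho]^{nB}$ and let $Z_j=\|\Pv_{\dv_j}\uv_{(j)}\|$. Define
\[
f_j=\lambda\|\uv_{(j)}\|^2\,\frac{Z_j^2}{\E Z_j^2},
\]
with $f_j=0$ if $\uv_{(j)}=\mathbf0$. Then $0\le f_j\le Z_j^2$ and $\sum_j\E f_j=\lambda\|\uv\|^2$. By \eqref{eq:mu}, $\E f_j^2\le K\E f_j$ with $K=\lambda\gamma B\rho^2$. Lemma~\ref{lem:conc} shows that \eqref{eq:det} fails with probability at most $\exp(-\beta^2/(4K\chi))=e^{-2n\tau}$. Apply Lemma~\ref{lem:dec}, noting that $2\sqrt8<6$.

(ii) Let $\vv$ be a unit eigenvector of $\Mv$ for $\lambda$. The variables $\xi_j=\|\Pv_{\dv_j}\vv\|^2\in[0,1]$ have mean $\lambda$. Within a group, their covariance at lag $k$ is at most $\alpha^k/4$. The sum over a group of size $n'$ therefore has variance at most $n'/(1-\alpha^2)$, and Cauchy--Schwarz gives $\Var\sum_j\xi_j\le\chi n$.

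Put $\ell=\lambda+\epsilon\le3/4$ and $E=\delta/\ell\le\rho^2/(16B)$. By Chebyshev's inequality, $\sum_j\xi_j\le\ell n$ with the stated probability. On this event, take $\uv_{(j)}=\sqrt{(1-\ell)BE}\,\vv$ for all $j$, and $\Cc=\{\pm\uv\}$. Lemma~\ref{lem:two} applies, because
\[
\frac{\|\Pv^\perp\uv\|_\infty}{1-\ell}\le\sqrt{\frac{BE}{1-\ell}}\le\frac\rho2 .
\]

(iii) Take instead $\uv_{(j)}=\sqrt{BE}\,\vv$. On the same event $\|\Pv\uv\|_\rms^2\le\delta$, so $\pm\Pv^\perp\uv$ belong to $\Qc(\{\pm\uv\},\delta)$. Both have measurement zero. Either codeword is at squared distance
\[
\|\uv+\Pv^\perp\uv\|_\rms^2=4E-3\|\Pv\uv\|_\rms^2\ge4E-3\delta
\]
from one of them. \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}

If $L<4^8$, then $\Lambda\le\min\{\nu,12\}$. Lemma~\ref{lem:kurt} gives $\gamma\le13C_0/\Lambda$, and the claim follows from Theorem~\ref{thm:dep}(i) with $\chi=1$.

Assume now that $L\ge4^8$, so that $Bp\ge\nu\ge L>1$. Put $s=L/q$ and $c_1=1/(3+2C_0)$. In the notation of Lemma~\ref{lem:kurt}, we claim that
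\begin{equation}\label{eq:lap}
\E e^{-sZ^2}\le\exp(-c_1\theta\ln L).
\end{equation}

Suppose first that $\theta\le L^{-1/2}$. We have $s\E Z^2\ge L\theta/3$. By $1-e^{-t}\ge t/(1+t)$ and Cauchy--Schwarz,
\[
1-\E e^{-sZ^2}\ge\Big(\frac1{s\E Z^2}+\frac{\E Z^4}{(\E Z^2)^2}\Big)^{-1}
\ge\Big(\frac3{L\theta}+C_0+\frac{C_0}{\nu\theta}\Big)^{-1}\ge c_1\theta\sqrt L .
\]
This implies \eqref{eq:lap}.

Suppose next that $\theta>L^{-1/2}$. The sum $X=\dv^\top\uv$ has variance $\nu\theta$, and its centered summands are bounded by one. By the Berry--Esseen inequality, whose constant is less than one \cite{shevtsova}, its distribution function is within $(\nu\theta)^{-1/2}$ of that of a Gaussian with the same mean and variance. The function $t\mapsto e^{-Lt^2/(2\nu)}$ has total variation two, and its expectation under this Gaussian is at most $(L\theta)^{-1/2}$. Finally, $sZ^2\ge LX^2/(2\nu)$ unless $|\dv|>2Bp$, an event of probability at most $1/\nu$ by Chebyshev's inequality. Hence
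\[
\E e^{-sZ^2}\le\frac1\nu+\frac1{\sqrt{L\theta}}+\frac2{\sqrt{\nu\theta}}\le4L^{-1/4}\le L^{-1/8},
\]
which again implies \eqref{eq:lap}.

For $\uv\in[-\rho,\rho]^{nB}$, multiply \eqref{eq:lap} over the pixels of $\uv/\rho$ and apply Markov's inequality. With probability at least $1-e^{-2n\tau}$,
\[
\ell\|\uv\|^2\le\|\Pv\uv\|^2+\beta^2,\qquad\text{where}\quad \ell=\frac{c_1q\ln L}{BL}\le\frac12,\quad \beta^2=\frac{2q\rho^2n\tau}{L}.
\]
This implies \eqref{eq:det}. Lemma~\ref{lem:kurt} gives $B/q\le2\kappa$, and \eqref{eq:par} with $L\ge2$ gives $\kappa\delta L\le2\rho^2\tau$. The error certified by Lemma~\ref{lem:dec} is therefore at most $5\rho\sqrt{\tau/(c_1\ln L)}$. Since $\ln L\ge\Lambda/2$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

We construct a random codebook which, for most masks, contains a word with an unusually small component in the row space of $\Hv$.

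{\bf Parameters.} If $\sqrt{\kappa\delta}>\rho/20$, decrease $\delta$ until equality holds; the claimed bound does not change. The constant $c\le1$ is fixed below. Taking $C\ge c^{-2}$, we may assume $r\ge c^{-2}$. Recall that $\lambda=1/\kappa\le1/2$, and put
\begin{gather*}
\Delta=c\rho\sqrt{\tau/\Lambda},\qquad F=\sqrt{\kappa\delta}+\Delta,\qquad E=\min\{F^2,\rho^2/400\},\qquad \zeta=\kappa\delta/F^2,\qquad \ell=\zeta\lambda,\\
m=\lceil400nE/\rho^2\rceil,\qquad b=\lfloor B/2\rfloor\ge B/3,\qquad A=n\Delta^2/\rho^2 .
\end{gather*}
Then $\ell E\le\delta$, and we must show $\Rs^2\ge E$. From $\Lambda\le\nu\le B/4$ and $\sqrt\zeta=1-\Delta/F$ we obtain
\begin{equation}\label{eq:rel}
A\ge\frac{c^2Br}{\nu}\ge4c^2r\ge1,\qquad \frac\Delta F\le1-\zeta\le\frac{2\Delta}F,\qquad
\min\{n,400A\}\le m\le\min\Big\{n,\frac{401nF^2}{\rho^2}\Big\}.
\end{equation}

{\bf A change of measure at one pixel.} Let $w_1,\ldots,w_b$ be i.i.d., taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $\vv=(w_1,\ldots,w_b,-w_1,\ldots,-w_b)$, with a zero appended if $B$ is odd. Let $\dv$ be an independent Bernoulli pattern, and put $Z=\|\Pv_\dv\vv\|$. Since $\vv\perp\one$,
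\begin{equation}\label{eq:mom}
\E\|\vv\|^2=b,\qquad \E Z^2=\lambda b,\qquad \E Z^4\le\gamma B\lambda^2b\le3\gamma\lambda^2b^2 .
\end{equation}
Let $N$ count the indices $i\le b$ with $d_i\ne d_{i+b}$. Given $\dv$, the variable $X=\dv^\top\vv$ has the law of ${\rm Bin}(2N,\frac12)-N$, which is symmetric and unimodal with variance $N/2$. For every integer $h\ge1$,
\begin{equation}\label{eq:small}
1/\Pr(|X|<h\mid\dv)\le1+6N/h^2 .
\end{equation}
For $N\le h^2$ this follows from Chebyshev's inequality. For $N>h^2$, the interval $(-\sqrt N,\sqrt N)$ has probability at least $1/2$ and contains at most $3\sqrt N$ integers. By unimodality, its $2h-1$ central integers have probability at least $h/(6\sqrt N)\ge h^2/(6N)$.

Let $G=\{Z^2\le\ell b/4\}$ and $\varphi_1=1_G/\Pr(G\mid\dv)$. Given $\dv$, we have $G=\{|X|<h\}$ with $h=\lfloor\sqrt{|\dv|\ell b/4}\rfloor+1$. Moreover $\E N\le\nu$ and $\E[N/|\dv|;\,\dv\ne\mathbf0]=2\E Z^2=2\lambda b$. So \eqref{eq:small} gives
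\[
\E\varphi_1^2=\E\frac1{\Pr(G\mid\dv)}\le1+6\min\{\nu,8/\zeta\}.
\]
Define
\[
\epsilon=\min\{1,10(1-\zeta)\},\qquad \varphi=1-\epsilon+\epsilon\varphi_1 .
\]
Then $\E[\varphi\mid\dv]=1$ and $\E\varphi^2\le1+48\epsilon^2\min\{\nu,1/\zeta\}$.

If $\epsilon<1$, then $\zeta>0.9$, and $\min\{\nu,1\}\le\Lambda/\ln2$. If $\epsilon=1$, we use $\min\{\nu,1/\zeta\}\le3L$. This is clear when $L=\nu$. Otherwise $\Lambda\ge\ln2$ and $1/\zeta\le2+2\rho^2\tau/(\kappa\delta\Lambda)\le3L$. In both cases $\ln\E\varphi^2\le144\epsilon^2\Lambda$. By \eqref{eq:rel}, $m\epsilon^2\le401\cdot400A$, so $m\ln\E\varphi^2\le C_1c^2n\tau$ with $C_1$ independent of $c$. Since $n\tau\le2Br$, we can fix $c$ so that
\begin{equation}\label{eq:chi}
(\E\varphi^2)^m\le e^{Br/10}.
\end{equation}

{\bf Good words.} Let $\uv^0$ have independent copies $\vv_1,\ldots,\vv_m$ of $\vv$ at its first $m$ pixels, and zeros elsewhere. Call it \emph{good} if
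\[
\|\uv^0\|^2\ge mb/4\qquad\text{and}\qquad\|\Pv\uv^0\|^2\le\ell\|\uv^0\|^2 .
\]
Let $\mathbb Q$ be the law with density $\prod_{j\le m}\varphi(\dv_j,\vv_j)$ with respect to independent masks and word. The pairs $(\dv_j,\vv_j)$ are i.i.d.\ under $\mathbb Q$.

Reweighting by $\varphi_1$ preserves the law of $\dv$. Given $\dv$, it also preserves the law of each $w_i$ with $d_i=d_{i+b}$. Hence $\E[\varphi_1\|\vv\|^2]\ge b(1-2pq)\ge b/2$. As $0\le\|\vv\|^2\le2b$, Chebyshev's inequality gives
\[
\mathbb Q(\|\uv^0\|^2<mb/4)\le16/m .
\]
If $\epsilon=1$, then $\|\Pv\uv^0\|^2\le\ell mb/4$ almost surely under $\mathbb Q$, so the first condition for goodness implies the second.

If $\epsilon<1$, put $Y=Z^2-\ell\|\vv\|^2$. Then $\E Y=(1-\zeta)\lambda b$ and $\E[\varphi_1Y]\le-\zeta\lambda b/4$. Using $\zeta>0.9$, \eqref{eq:mom} and $Y^2\le Z^4+4\lambda^2b^2$, we get
\[
\E_{\mathbb Q}Y\le-(1-\zeta)\lambda b,\qquad \E_{\mathbb Q}Y^2\le8\gamma\lambda^2b^2 .
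\]
Here $E\ge\kappa\delta>0.9F^2$, so $m(1-\zeta)^2\ge360A$. Chebyshev's inequality, Lemma~\ref{lem:kurt} and \eqref{eq:rel} yield
\[
\mathbb Q(\|\Pv\uv^0\|^2>\ell\|\uv^0\|^2)\le\frac{8\gamma}{m(1-\zeta)^2}\le\frac\gamma A\le\frac{C_0(\nu+1)}{c^2Br}\le\frac{C_0}{c^2r}.
\]

{\bf The codebook.} Draw $J=\lfloor2^{Br-1}\rfloor\ge2^{Br-2}$ independent copies of $\uv^0$, independently of the masks. Let $\Phi_i$ be the density $\prod_j\varphi$ evaluated at the $i$th copy. Given the masks, the $\Phi_i$ are independent with mean one. If no copy is good, then
\[
1\le\Big|1-\frac1J\sum_i\Phi_i\Big|+\frac1J\sum_i\Phi_i1_{\{\text{copy $i$ is not good}\}} .
\]
Taking expectations and using \eqref{eq:rel} and \eqref{eq:chi},
\[
\Pr(\text{no good copy})\le\sqrt{\frac{(\E\varphi^2)^m}{J}}+\mathbb Q(\uv^0\text{ is not good})
\le2e^{-Br/4}+\frac{16}m+\frac{C_0}{c^2r}\le\frac C{\min\{n,r\}} .
\]
Fix a realization of the copies for which this bound holds over the masks alone. Discard the copies of squared norm below $mb/4$, and rescale each remaining one to $\|\uv\|_\rms^2=(1-\ell)E$. Let $\Cc$ consist of these words and their negatives. Then $|\Cc|\le2^{Br}$, and each word satisfies
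\[
\|\uv\|_\infty^2\le\frac{4(1-\ell)nBE}{mb}\le0.03(1-\ell)\rho^2,\qquad
\frac{\|\Pv^\perp\uv\|_\infty^2}{(1-\ell)^2}\le\frac{0.12\rho^2}{1-\ell}<\frac{\rho^2}4 .
\]
Thus $\Cc\subset\Xc$, and Lemma~\ref{lem:two} gives $\Rs(\Qc(\Cc,\delta),\Hv)^2\ge E$ whenever a good copy exists. \qed

\subsection{Proof of Corollary \ref{cor:fixed}}

By Theorem~\ref{thm:main}(i) and property (b), it suffices to prove the fixed-signal bound for the codeword $\hat\cv$ nearest to $\wv$, with failure probability at most $e^{-\eta r}$.

The inner product of $\|\cdot\|_*$ is $\frac1{nB}\sum_j\uv_{(j)}^\top\Gv\vv_{(j)}$, where $\Gv=\mathbf I+\frac p{qB}\one\one^\top$. The matrices $\Gv$ and $\Sigma=\E\dv_j\dv_j^\top$ commute, with $\Gv\preceq\mathbf I/q$ and $pq\Gv\preceq\Sigma$. Also $\E\wv=\xv^\circ$. Choose $\tilde\xv\in\Cc$ with $a_0:=\|\xv^\circ-\tilde\xv\|_*\le\sqrt{\delta/q}$.

For $\uv=\cv-\tilde\xv$, write $\langle\wv,\uv\rangle_*=\sum_jT_j$ with $T_j=y_j\dv_j^\top\Sigma^{-1}\Gv\uv_{(j)}/(nB)$. These terms are independent. Since $|y_j|\le B\rho/2$,
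\[
\sum_j\E T_j^2\le v:=\frac{B\rho^2\|\uv\|_*^2}{4npq},\qquad |T_j|\le b:=\frac{B\rho^2}{2npq}.
\]
Bernstein's inequality \cite[Theorem~2.10]{blm} states that $\sum_j(T_j-\E T_j)$ exceeds $\sqrt{2vt}+bt/3$ with probability at most $e^{-t}$. Take $t=n\tau$ and put $h=\rho\sqrt{B\tau/(2pq)}$. By a union bound, with probability at least $1-e^{-\eta r}$,
\[
\langle\wv-\xv^\circ,\cv-\tilde\xv\rangle_*\le h\|\cv-\tilde\xv\|_*+h^2/3\qquad\text{for all }\cv\in\Cc .
\]
Let $a=\|\xv^\circ-\hat\cv\|_*$. From $\|\wv-\hat\cv\|_*\le\|\wv-\tilde\xv\|_*$ we get $a^2\le a_0^2+2h(a+a_0)+2h^2/3$. Hence $a\le a_0+7h/3$, which implies the stated bound.

If the right side of \eqref{eq:zj} is below $\rho^2/q$, then $\delta\le\rho^2/(Bp)$ and $\sqrt{2\tau}\le1/B$. Expand the square of our bound. Its cross term and last term are at most $2.4/B$ and $1.4/B$ times $\rho^2B\sqrt{2\tau}/(pq)$, respectively. \qed

\subsection{Proof of Corollary \ref{cor:p}}

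Apply both parts of Theorem~\ref{thm:main} with $\eta=1$. We have $\tau\to0$, $\Lambda\ge\ln(1+\min\{\nu,1\})$ and $\Rs\le\rho/2$, and both failure probabilities tend to zero. This gives the limits. The function $q-q^B$ is strictly concave on $(0,1)$, and its derivative vanishes when $q^{B-1}=1/B$. At that point $\kappa=B/q=B^{B/(B-1)}$. \qed

\subsection{Proof of Theorem \ref{thm:all}}

(i) Let $\vv_1,\ldots,\vv_{B-1}$ be the nonconstant vectors of the orthonormal discrete cosine basis of $\R^B$. They span $\one^\perp$ and satisfy $\|\vv_k\|_\infty^2\le2/B$. Put $\ell=1/K$ and $E=K\delta$. Let $\uv^k$ equal $\sqrt{(1-\ell)BE}\,\vv_k$ at every pixel, and let $\Cc=\{\pm\uv^k:1\le k<B\}$.

For any masks, let $\hat\pi$ be the fraction of pixels with pattern zero, so that $1-\hat\pi\le B\hat p$. Since $\sum_k\|\Pv_\dv\vv_k\|^2=1_{\{\dv\ne\mathbf0\}}-|\dv|/B$,
\[
\frac1{B-1}\sum_{k=1}^{B-1}\frac{\|\Pv\uv^k\|^2}{\|\uv^k\|^2}=\frac{1-\hat p-\hat\pi}{B-1}\le\min\Big\{\hat p,\frac{1-\hat p}{B-1}\Big\}\le\ell .
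\]
So some $k$ has $\|\Pv\uv^k\|^2\le\ell\|\uv^k\|^2$. Moreover $\|\Pv^\perp\uv^k\|_\infty^2/(1-\ell)^2\le8E/(1-\ell)\le\rho^2/4$. Apply Lemma~\ref{lem:two}.

(ii) This law has $\pi=\max\{1-Bp,0\}<q^B$, so \eqref{eq:kappa} gives $\kappa_\mu=\kappa_{\min}(p)<\kappa(p)$. If $p=1/B$, then $\E\|\Pv_\dv\uv\|^4\le\E\|\Pv_\dv\uv\|^2=\|\uv\|^2/B$ for $\uv\in[-1,1]^B$. Hence $\gamma=1$, and Theorem~\ref{thm:dep}(i) gives the stated error. \qed

\section{Conclusions}\label{sec:conclusions}

One draw of binary masks serves an entire compressible class. The resulting amplification of the distortion is exactly the inverse of the smallest eigenvalue of $\E\Pv_\dv$. This formula gives the optimal Bernoulli density in closed form and separates three kinds of dependence. Markov dependence within frames leaves the leading term unchanged, positive Markov dependence across frames increases it, and balancing the number of exposures per pixel minimizes it.

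Our optimality statements concern the worst case over signals and codes. We do not claim that the fixed-signal bound of Corollary~\ref{cor:fixed}, or the remainder in Theorem~\ref{thm:dep}, is optimal. Like CSP, the decoder is idealized, since \eqref{eq:S} has one constraint per codeword. We leave open whether an efficient algorithm attains the same constant.

\appendix
\section{A Lower-Tail Inequality for Dependent Random Variables}\label{app}

\begin{lemma}\label{lem:conc}
Let the patterns satisfy the assumptions of Section~\ref{sec:dep}. Let $f_j=f_j(\dv_j)\ge0$ satisfy $\E f_j^2\le K\E f_j$, and put $S^2=\sum_j\E f_j$. Then, for $\beta>0$,
\[
\Pr\Big(\big(\textstyle\sum_jf_j\big)^{1/2}<S-\beta\Big)\le\exp\Big(-\dfrac{\beta^2}{4K\chi}\Big).
\]
\end{lemma}

\begin{proof}
Norms in this proof are those of $L^2(\mu)$. Fix $s>0$, put $g=1-\alpha^2$, and let $G_j$ denote multiplication by $e^{-sf_j}$. For a function $\phi$, put $\psi=G_j\phi$ and $h=2sf_j/g$. Then
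\[
\|\phi\|^2\ge\|\psi\|^2+g\E[h\psi^2],\qquad \|T\psi\|^2\le\|\psi\|^2-g\Var\psi .
\]
Cauchy--Schwarz gives $(\E\psi)^2\le\E[(1+h)\psi^2]\,\E[1/(1+h)]$. Therefore
\[
\|\phi\|^2-\|T\psi\|^2\ge g\big(\E[(1+h)\psi^2]-(\E\psi)^2\big)\ge g\E\Big[\frac h{1+h}\Big]\|\psi\|^2\ge a\|T\psi\|^2,
\qquad a=\frac{2s\E f_j}{1+2sK/g}.
\]
The last step uses $(\E h)^2\le\E[h/(1+h)]\,\E[h+h^2]$. Since $\ln(1+a)\ge a/(1+a)$ and $\E f_j\le K$,
\[
\|TG_j\|\le(1+a)^{-1/2}\le\exp\Big(-\frac{s\E f_j}{1+4sK/g}\Big).
\]
For a group $j_1,\ldots,j_N$, stationarity and the Markov property give
\[
\E\exp\Big(-s\sum_if_{j_i}\Big)=\E_\mu[TG_{j_1}\cdots TG_{j_N}1]\le\prod_i\|TG_{j_i}\|.
\]
Use this with $ms$ in place of $s$, and combine the $m$ groups by H\"older's inequality. The result is
\[
\E\exp\Big(-s\sum_jf_j\Big)\le\exp\Big(-\frac{sS^2}{1+4K\chi s}\Big).
\]
If $\beta\ge S$, the event in the lemma is empty. Otherwise apply Markov's inequality with $s=\beta/(4K\chi(S-\beta))$. The exponent is $s(S-\beta)^2-sS(S-\beta)=-\beta^2/(4K\chi)$.
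\end{proof}

\end{document}
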